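# The Bulk Learns and the Spike Masks: Two-Layer Neural Networks after One Gradient Step under Gaussian Mixtures of Growing Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The first gradient of a two-layer neural network is a rank-one spike plus a small bulk, and feature learning is usually credited to the spike. We ask what the bulk learns. We study the classification of centered, equal-trace Gaussian mixtures whose covariances differ in $n^\nu$ directions, $\nu<1$. The dimension $n$, the width and the sample size are proportional, and the learning rate is $n^\beta$. The two parts of the gradient turn out to exchange roles. The spike alone leaves every second layer at chance. The bulk alone gives vanishing two-class error once $\beta>3/2-\nu$. In the full step, the spike masks the signal of the bulk, which gets through only at odd orders where a Hermite coefficient of the activation is *zero*. We compute the exact limiting generalization error. For ReLU, two classes and $\nu>1/2$, it descends through $1/2,\ 1/6,\ 1/18,\ 1/58,\dots$ as $\beta$ grows. For $\mathrm{ReLU}+\epsilon\tanh$, with any fixed $\epsilon>0$, it stays at $1/2$ for all $\beta<1$.

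## 1 Introduction

One gradient step on the first layer is the simplest procedure by which a two-layer neural network (NN) learns features (Ba et al., 2022; Damian et al., 2022). In the proportional limit, its analysis starts from a decomposition $G=uv^T+\Delta$ of the gradient into a rank-one spike and a bulk. The bulk has a much smaller spectral norm, so it is dropped or merged with the random initialization.

Demir and Doğan (2025) extended this analysis to centered Gaussian mixtures with equal traces, whose covariances are the identity plus a matrix of fixed rank. One of their tasks is to predict the mixture component. In that task $v$, an average of label times input, has mean zero. They also vary the rank in their experiments, although their theory keeps it fixed. This suggests a question: *when the rank grows, can the bulk learn the classes, and what does the spike do then?*

Our contributions are as follows.

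- We find the exact limiting error for every $\beta<1$ and $\nu<1$, apart from the points where it jumps. The formula holds for ridge regression and for the best possible second layer. It allows any fixed number of classes and arbitrary class weights.
- We show that learning is governed by the zeros of the Hermite spectrum of the activation. For the usual rectifiers, the error has a closed form in central binomial coefficients.
- We show that the bulk does all the learning, even when its contribution to the weights vanishes in spectral norm. Deleting the bulk can raise the error from $0$ to chance. Deleting the spike can lower it from chance to $0$.

**Notations.** $Z$ is a standard Gaussian, $H_j$ is the $j$-th probabilist's Hermite polynomial, and $h_j:=\mathbb E[\sigma(Z)H_j(Z)]$. The symbol $\odot$ denotes entrywise products and powers, and $\|\cdot\|$ is the Euclidean or spectral norm. $\tilde O$ hides powers of $\log n$. Constants $C,\varepsilon>0$ may change between lines. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$.

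## 2 Setting

The network is $x\mapsto k^{-1/2}w^T\sigma(Fx)$, with $F\in\mathbb R^{k\times n}$ and $w\in\mathbb R^k$. The rows of $F$ are $f_1,\dots,f_k$.

**Data model.** A class $c\in\{1,\dots,\mathcal C\}$ is drawn with probability $\rho_c$. Then
$$x\sim\mathcal N(0,\Sigma_c),\qquad y=y_c .$$

**Training procedure.** We use the two stages of Demir and Doğan (2025).

**i) Gradient step.** Given $m$ samples $(\tilde x_j,\tilde y_j)$, stacked as $(\tilde X,\tilde y)$, the negative gradient of the squared loss has rows
$$G_i=\frac{w_i}{m\sqrt k}\sum_{j=1}^m(\tilde y_j-\hat y_j)\,\sigma'(f_i^T\tilde x_j)\,\tilde x_j,\qquad \hat y_j:=k^{-1/2}w^T\sigma(F\tilde x_j).$$
Put $u:=h_1w$, $v:=\tilde X^T\tilde y/(m\sqrt k)$ and $\Delta:=G-uv^T$. We study
$$\hat F:=F+\eta\,(\alpha\,uv^T+\alpha'\Delta).$$
The *full step* has $(\alpha,\alpha')=(1,1)$, the *spike step* has $(1,0)$, and the *bulk step* has $(0,1)$. All three can be computed from the training data.

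**ii) Ridge regression.** Let $\phi(x):=\sigma(\hat Fx)$, and write the second layer as $z=w/\sqrt k$. On $m$ fresh samples we compute
$$\hat z:=\arg\min_z\ \frac1{2m}\sum_{j=1}^m\big(y_j-z^T\phi(x_j)\big)^2+\frac{\lambda k}2\|z\|^2 .$$

**Performance metrics.** Let $\mathcal R(z):=\frac12\mathbb E_{(x,y)}(y-z^T\phi(x))^2$. The generalization error is $\mathcal G:=\mathcal R(\hat z)$, and the error of the best second layer is $\mathcal G_*:=\min_z\mathcal R(z)$. The labels will be standardized, so chance level is $1/2$.

## 3 Related Work

**Feature learning —** Ba et al. (2022) showed that the first gradient is close to rank one. Moniri et al. (2024) found that polynomial features of the spike appear one by one as the learning rate grows. Dandi et al. (2024a) introduced conditioning on the spike coordinate. We use both ideas. For isotropic inputs and $\eta\asymp n$, Cui et al. (2024) and Dandi et al. (2024b) obtained exact errors through spiked random features. Further spikes arise from spiked inputs (Sonthalia et al., 2025) and from a second step (Moniri and Hassani, 2026). In these descriptions, what is learned lies in finitely many input directions. Here it does not.

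**The bulk —** The closest work is Young et al. (2026). For a single Gaussian input law, they show that the step, including its bulk, shifts the conditional variance of each neuron. This shift is the same for all samples, and it produces a constant feature. We show that on a mixture the shift depends on the class, and we determine when a second layer can read it. Damian et al. (2022) exploit the second-order term of the gradient after subtracting a linear fit from the labels, using at least order $n^2$ samples. Our bulk step is similar in spirit.

**Gaussian mixtures —** Demir and Doğan (2025) give equivalent models at fixed rank, and our results do not conflict with theirs. Ghorbani et al. (2019) compare random features, tangent features and optimal networks on centered mixtures, with infinitely many samples. Kernels without a linear term are known to detect covariance differences of squared Frobenius norm $\sqrt n$ (Kammoun and Couillet, 2023; see also Liao and Couillet, 2019). This is the precedent for a vanishing coefficient being helpful. To our knowledge, the masking of the bulk by the spike, its removal at higher orders, and the resulting error formula are new.

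## 4 Assumptions

- **(A.1)** $m,n,k\to\infty$ with ratios bounded above and below, and $\eta\asymp n^\beta$ with $\beta\in[0,1]$.
- **(A.2)** The numbers $\mathcal C$, $\rho_c>0$ and $y_c$ are fixed, with $\mathbb Ey=0$ and $\mathbb Ey^2=1$. For some $\nu\in[0,1)$,
$$\Sigma_c=I+D_c\succeq0,\qquad \operatorname{Tr}D_c=0,\qquad\|D_c\|=O(1),\qquad\|D_c\|_F^2=O(n^\nu).$$
- **(A.3)** With $M:=\sum_c\rho_cy_cD_c$, the limits $\varsigma_c:=\lim n^{-\nu}\operatorname{Tr}(D_cM)$ exist, and $\lim n^{-\nu}\|M\|_F^2>0$.
- **(A.4)** Independently, $f_i\sim\mathcal N(0,I/n)$ and $w\sim\mathcal N(0,I/k)$.
- **(A.5)** $\sigma$ is Lipschitz, and $h_j\ne0$ for every even $j\ge0$.
- **(A.6)** $\lambda k/\log n\to\infty$ and $\lambda k=n^{o(1)}$.

**Discussion of Assumptions.** Take the covariances of Demir and Doğan (2025) with bounded spikes, ranks $O(n^\nu)$ and common trace $T$. Multiplying $x$ by $\sqrt{n/T}$, $F$ by $\sqrt{T/n}$ and $\eta$ by $T/n$ changes no preactivation, and gives (A.2) and (A.4). Another example is $\Sigma_\pm=I\pm D$, where $D$ has eigenvalues $\pm n^{(\nu-1)/2}$. These data are asymptotically isotropic in spectral norm.

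Regard $\varsigma=\varsigma_c$ as a random variable. Since $\mathbb E[y\varsigma]=\lim n^{-\nu}\|M\|_F^2>0$, it is not constant, and
$$\varrho:=\operatorname{corr}(y,\varsigma)\in(0,1].$$
For two classes $\varrho=1$ always. The same holds for any number of equally likely classes with equal spikes on orthogonal subspaces of equal dimension.

ReLU, leaky ReLU, softplus and GELU satisfy (A.5). Each has $h_0>0$, and its second derivative has a positive Fourier transform, so that
$$(-1)^ih_{2i+2}=\frac1{2\pi}\int\xi^{2i}\,\widehat{\sigma''}(\xi)\,e^{-\xi^2/2}\,d\xi>0 .$$
Assumption (A.6) is used only to show that ridge regression attains $\mathcal G_*$. Our lower bounds hold for every second layer, hence for every $\lambda$.

## 5 Main Results

Assumptions (A.1)–(A.6) are in force throughout. Put
$$a:=\sqrt k\,w,\qquad t:=\eta a/k,\qquad \bar v:=\sqrt k\,v .$$
Then $\eta uv^T=h_1t\bar v^T$. We write the $i$-th row of $\eta\Delta$ as $t_ig_i^T$. The first lemma locates the class information in the bulk.

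**Lemma 1 (Moments of the bulk).** *W.o.p., $\max_i\|g_i\|=O(1)$, the matrix with rows $g_i$ has norm $\tilde O(1)$, and, uniformly in $i$ and $c$,*
$$f_i^T\Sigma_cg_i=s_c+\tilde O(n^{-1/2}),\qquad g_i^T\Sigma_cg_i=q_c+\tilde O(n^{-1/2}).$$
*Here $s_c$ and $q_c$ are deterministic, with*
$$s_c=\frac{h_2}n\operatorname{Tr}(D_cM),\qquad q_c=\frac nm\operatorname{Var}\sigma'(Z)+O(n^{\nu-1}).$$

*Proof.* Appendix A.

In particular $\|\eta\Delta\|=\tilde O(n^{\beta-1})$. Nevertheless, the bulk changes the variance of neuron $i$ by $2t_is_c$ to first order, coherently across all neurons.

Next we condition on the class and on the spike coordinate $\omega:=\bar v^Tx$. Define
$$\mu(c,\omega):=\mathbb E[\phi(x)\mid c,\omega],\qquad \ell:=F\bar v/\|\bar v\|^2,\qquad\delta_i:=\|f_i\|^2-1,$$
and $A_j(x,q):=\mathbb E(x+\sqrt q\,Z)^j$.

**Lemma 2 (Expansion of the features).** *Let $\alpha'=1$. Fix $\chi>0$ and an integer $L$ with $\chi(L+1)>1/2$. Restrict all vectors to a set $\mathcal I$ of neurons on which $|t_i|\le n^{-\chi}$. W.o.p.,*
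$$\mu(c,\omega)=\sum_{j=0}^L\frac{p_j(c,\omega)}{j!}\,t^{\odot j}+h_1\omega\,\ell+\frac{h_2}2\,\delta+e(c,\omega),\qquad\mathbb E\|e\|^2\le n^{-\varepsilon},$$
*where*
$$p_j=\sum_{r=0}^j\binom jr s_c^{\,r}\,h_{j+r}\,A_{j-r}(\alpha h_1\omega,q_c).\tag{1}$$

*Proof.* Appendix B.

For the full step, $p_1=h_1^2\omega+h_2s_c$. The noise $\omega$ has order one, the signal $s_c$ has order $n^{\nu-1}$, and both lie along the same vector $t$ of neuron space. This is the masking. By (1), it recurs at every order $j$ with $h_j\neq0$. At an order with $h_j=0$, the leading term of $p_j$ is proportional to $s_c$.

Suppose that $h_1\ne0$. Define
$$\vartheta:=\frac{\mathbb E\sigma'(Z)^2}{h_1^2}>1,\qquad P_j(\kappa):=A_j(\kappa,\vartheta-1).$$
For a finite set $\mathcal J$ of odd integers, let
$$\mathcal E(\mathcal J):=\min\Big\{\mathbb E\big(1-Q(Z)\big)^2:\ Q\in\operatorname{span}\{P_{j-1}:j\in\mathcal J\}\Big\},\qquad\mathcal E(\emptyset)=1 .$$

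**Theorem 3 (Exact error of the full step).** *Let $h_1\neq0$ and $\beta<1$. Suppose that no odd $j$ with $h_j=0$ satisfies $j(1-\beta)=\nu-\frac12$, and put*
$$\mathcal J:=\Big\{j\text{ odd}:\ h_j=0,\ \ j(1-\beta)<\nu-\tfrac12\Big\}.$$
*After the full step, both $\mathcal G$ and $\mathcal G_*$ converge in probability to*
$$\tfrac12\big[1-\varrho^2+\varrho^2\,\mathcal E(\mathcal J)\big].$$

*Proof.* Appendix C.

The limit does not depend on the ratios of $m,n,k$. It is explicit for the four rectifiers above, since each has a linear odd part.

**Corollary 4 (Rectifiers).** *Suppose that $\sigma(x)-\sigma(-x)$ is a nonzero linear function and that $\varrho=1$. Consider the full step.*

*(i) In the setting of Theorem 3, let $J$ be the number of odd $j\ge3$ with $j(1-\beta)<\nu-\frac12$. The limit of $\mathcal G$ and $\mathcal G_*$ is*
$$\frac12\Bigg[\sum_{i=0}^J\binom{2i}{i}\Big(\frac\vartheta2\Big)^{2i}\Bigg]^{-1}.$$
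*For ReLU, $\vartheta=2$.*

*(ii) If $\beta=1$ and $\nu>1/2$, then $\mathcal G$ and $\mathcal G_*$ tend to $0$ in probability.*

*Proof.* Appendix C.

The last theorem separates the two parts of the gradient. It allows $h_1=0$, in which case the full step is the bulk step.

**Theorem 5 (Spike versus bulk).** *The following limits hold in probability for both $\mathcal G$ and $\mathcal G_*$.*

*(i) After the spike step, the limit is $1/2$ for every $\beta\le1$.*

*(ii) After the bulk step, the limit is $1/2$ if $\beta<\min(1,\frac32-\nu)$. It is $0$ if $\beta>\frac32-\nu$ and $\varrho=1$.*

*Proof.* Appendix D.

## 6 Examples and Discussion

**Two classes —** For $\beta<1$, the limiting errors depend on the exponents only through $\Theta:=(\nu-\frac12)/(1-\beta)$.

| Update | $\Theta<1$ | $1<\Theta<3$ | $3<\Theta<5$ | $5<\Theta<7$ | $7<\Theta<9$ |
|---|---|---|---|---|---|
| Spike step | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
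| Bulk step | 1/2 | 0 | 0 | 0 | 0 |
| Full step, ReLU | 1/2 | 1/2 | 1/6 | 1/18 | 1/58 |
| Full step, ReLU $+\,\epsilon\tanh$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

Thus rank $\sqrt n$ is the point beyond which the bulk cannot be ignored. At $\beta=1$ and $\nu>1/2$, a ReLU network has error $0$, while its spike-only approximation has error $1/2$.

**Zeros of the Hermite spectrum —** The Fourier transform of $\tanh'$ is positive, so every odd Hermite coefficient of $\tanh$ is nonzero. Adding $\epsilon\tanh$ to ReLU therefore empties $\mathcal J$, which gives the last row of the table. The limiting error is discontinuous in the activation.

**Separability —** For two classes and $j\in\mathcal J$, Step 3 of Appendix C gives a second layer whose output approaches $yP_{j-1}(\kappa)$, with $\kappa$ standard Gaussian. Since $P_{j-1}>0$, the misclassification rate of this second layer tends to zero. The plateaus of the squared error come from the factor depending on $\kappa$, which is noise left by the spike.

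## 7 Conclusion

On centered mixtures of growing rank, one gradient step learns through the bulk of the gradient. The spike obstructs this, and the zeros of the Hermite spectrum determine exactly how much of the signal survives. We have not treated the jump points, the case $\nu=1$, or spikes whose size grows together with the rank. It also remains open whether an activation with no vanishing coefficient can learn from the full step at $\beta=1$.

## References

- J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang (2022). High-dimensional asymptotics of feature learning: How one gradient step improves the representation. arXiv:2205.01445.
- H. Cui, L. Pesce, Y. Dandi, F. Krzakala, Y. M. Lu, L. Zdeborová, B. Loureiro (2024). Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980.
- A. Damian, J. D. Lee, M. Soltanolkotabi (2022). Neural networks can learn representations with gradient descent. COLT.
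- Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan (2024a). How two-layer neural networks learn, one (giant) step at a time. arXiv:2305.18270.
- Y. Dandi, L. Pesce, H. Cui, F. Krzakala, Y. M. Lu, B. Loureiro (2024b). A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938.
- S. Demir, Z. Doğan (2025). Asymptotic analysis of two-layer neural networks after one gradient step under Gaussian mixtures data with structure. ICLR; arXiv:2503.00856.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari (2019). Limitations of lazy training of two-layers neural networks. arXiv:1906.08899.
- A. Kammoun, R. Couillet (2023). Covariance discriminative power of kernel clustering methods. Electronic Journal of Statistics.
- Z. Liao, R. Couillet (2019). Inner-product kernels are asymptotically equivalent to binary discrete kernels. arXiv:1909.06788.
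- B. Moniri, H. Hassani (2026). Feature learning in linear-width two-layer networks: Two vs. one step of gradient descent. arXiv:2605.17767.
- B. Moniri, D. Lee, H. Hassani, E. Dobriban (2024). A theory of non-linear feature learning with one gradient step in two-layer neural networks. ICML.
- R. Sonthalia, M. Murray, G. Montúfar (2025). Low rank gradients and where to find them. arXiv:2510.01303.
- R. Vershynin (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- E. Young, G. Montúfar, R. Sonthalia (2026). One-step feature learning in two-layer networks: Polynomial features. arXiv:2612.15423.
- T. Zhang (2003). Leave-one-out bounds for kernel methods. Neural Computation.

## Appendix A: Moments of the Bulk (Lemma 1)

**Tools.** Let $\Lambda(x,V):=\mathbb E\sigma(x+\sqrt VZ)$, and let $\partial$ denote the derivative in $x$. Since $\sigma$ is Lipschitz, every derivative of $\Lambda$ of positive order is bounded on $\mathbb R\times[\frac12,2]$. Moreover,
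$$\partial_V\Lambda=\tfrac12\partial^2\Lambda,\qquad\partial^j\Lambda(0,1)=h_j .$$

Let $U\sim\mathcal N(0,R)$, where $R$ has unit diagonal. For square-integrable functions $\psi_i$, Mehler's formula gives
$$\operatorname{Cov}\big((\psi_i(U_i))_i\big)=\sum_{j\ge1}\frac1{j!}W_jR^{\odot j}W_j,\qquad W_j:=\operatorname{diag}\big(\mathbb E\psi_i(Z)H_j(Z)\big).\tag{2}$$
Each term is positive semidefinite. Schur's inequality gives $\|R^{\odot j}\|\le\|R\|$, so the covariance has norm at most $\|R\|\max_i\operatorname{Var}\psi_i(Z)$.

Given the classes of the samples, $\bar v$ is centered Gaussian with covariance $m^{-2}\sum_j\tilde y_j^2\Sigma_{c_j}$, and it is independent of $F$. Gaussian norm bounds and the Hanson–Wright inequality therefore give, w.o.p.,
$$\begin{gathered}\|F\|=O(1),\qquad\|\tilde X\|=O(\sqrt n),\qquad\|a\|=O(\sqrt n),\qquad\|a\|_\infty\le\log n,\\ f_i^T\Sigma_cf_{i'}=\mathbf 1\{i=i'\}+\tilde O(n^{-1/2}),\qquad f_i^TD_cf_i=\tilde O(n^{\nu/2-1}),\\ \|\bar v\|^2=\tfrac nm+o(1),\qquad\|D_c\bar v\|=\tilde O(n^{(\nu-1)/2}),\qquad\|\ell\|_\infty+\|\delta\|_\infty=\tilde O(n^{-1/2}).\end{gathered}\tag{3}$$

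**Removing the initial output.** Put $\sigma'_\perp:=\sigma'-h_1$. Then $g_i=g_i^0-g_i^1$, where
$$g_i^0:=\frac1m\sum_j\tilde y_j\sigma'_\perp(f_i^T\tilde x_j)\tilde x_j,\qquad g_i^1:=\frac1m\sum_j\hat y_j\sigma'(f_i^T\tilde x_j)\tilde x_j .$$
Given $F$ and $\tilde X$, each $\hat y_j$ is centered Gaussian with variance $O(1/k)$. By (3), $\|g_i^1\|=\tilde O(n^{-1/2})$ and $\|g_i^0\|=O(1)$. The matrix with rows $g_i^1$ thus has Frobenius norm $\tilde O(1)$, and it suffices to prove the lemma for $g_i^0$.

**Spectral norm.** Given $F$, the vectors $\sigma'_\perp(F\tilde x_j)$ are i.i.d. and have norm at most $C\sqrt k$. Within each class, their covariance has norm $O(1)$ by (2). Their mean has entries
$$\partial\Lambda(0,f_i^T\Sigma_cf_i)-h_1=\tilde O(n^{-1/2}).$$
Hence their second moment matrix $S$ has norm $\tilde O(1)$.

Theorem 5.44 of Vershynin (2010) states the following. A matrix with $m$ independent rows in $\mathbb R^k$, each of norm at most $b$ and with second moment matrix $S$, has norm at most $\sqrt{m\|S\|}+sb$ with probability at least $1-ke^{-s^2/C}$.

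Taking $s=\log n$ gives $\|\sigma'_\perp(F\tilde X^T)\|=\tilde O(\sqrt n)$. The matrix with rows $g_i^0$ is $m^{-1}\sigma'_\perp(F\tilde X^T)\operatorname{diag}(\tilde y)\tilde X$, so it has norm $\tilde O(1)$.

**Moments.** Fix $i$ and condition on $f=f_i$. The vectors $\zeta_j:=\tilde y_j\sigma'_\perp(f^T\tilde x_j)\tilde x_j$ are i.i.d., with sub-Gaussian norm $O(1)$ in every direction. Gaussian regression of $x$ on $f^Tx$ gives their mean:
$$\bar g=\sum_c\rho_cy_c\,\partial^2\Lambda(0,f^T\Sigma_cf)\,\Sigma_cf=h_2Mf+\tilde O(n^{-1/2}),$$
where the error is measured in norm. By Hanson–Wright and $\operatorname{Tr}M=0$,
$$f^T\Sigma_c\bar g=s_c+\tilde O(n^{-1/2}),\qquad\bar g^T\Sigma_c\bar g=\frac{h_2^2}n\operatorname{Tr}(M\Sigma_cM)+\tilde O(n^{-1/2}).$$

Let $\zeta_j':=\zeta_j-\bar g$ and $S_j:=\sum_{l\le j}\zeta'_l$, so that $g_i^0=\bar g+S_m/m$. Hoeffding's inequality bounds both $f^T\Sigma_cS_m/m$ and $\bar g^T\Sigma_cS_m/m$ by $\tilde O(n^{-1/2})$. It remains to evaluate
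$$m^{-2}S_m^T\Sigma_cS_m=m^{-2}\sum_j\zeta_j'^T\Sigma_c\zeta_j'+2m^{-2}\sum_j\zeta_j'^T\Sigma_cS_{j-1}.$$

W.o.p., $\max_j\|S_j\|\le C\sqrt m\,\|\tilde X\|+m\|\bar g\|\le Cn$. After we insert the indicators of $\|S_{j-1}\|\le Cn$, the second sum is a martingale whose increments have conditional sub-Gaussian norm $O(n)$. By Azuma's inequality it contributes $\tilde O(n^{-1/2})$.

In the first sum, Hanson–Wright gives
$$\zeta_j'^T\Sigma_c\zeta_j'=\tilde y_j^2\,\sigma'_\perp(f^T\tilde x_j)^2\operatorname{Tr}(\Sigma_c\Sigma_{c_j})+\tilde O(\sqrt n).$$
The map $V\mapsto\mathbb E\sigma'_\perp(\sqrt VZ)^2$ is Lipschitz near $1$. Hoeffding's inequality now proves the claim with
$$q_c:=\frac{h_2^2}n\operatorname{Tr}(M\Sigma_cM)+\frac{\operatorname{Var}\sigma'(Z)}m\sum_{c'}\rho_{c'}y_{c'}^2\operatorname{Tr}(\Sigma_c\Sigma_{c'}).$$
By (A.2), $\operatorname{Tr}(M\Sigma_cM)=O(n^\nu)$ and $\operatorname{Tr}(\Sigma_c\Sigma_{c'})=n+O(n^\nu)$, which gives the stated form of $q_c$. A union bound over $i$ finishes the proof. ∎

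## Appendix B: Expansion of the Features (Lemma 2)

From now on we condition on the first stage, on the event where (3) and Lemma 1 hold. Given $c$, we have $\omega\sim\mathcal N(0,\pi_c)$, where $\pi_c:=\bar v^T\Sigma_c\bar v=n/m+o(1)$.

**Lemma 6 (Conditional law).** *Restrict to a set $\mathcal I$ of neurons on which $\alpha'|t_i|\le n^{-\chi}$. Given $(c,\omega)$, the preactivations are jointly Gaussian, with means $(\alpha h_1t_i+\ell_{c,i})\omega$ and variances*
$$V_{c,i}=1+\delta_i+\alpha'(2t_is_c+t_i^2q_c)+\xi_{c,i},$$
*where $\|\ell_c-\ell\|+\|\xi_c\|\le n^{-\varepsilon}$. The matrix $K:=\mathbb E\operatorname{Cov}(\phi\mid c,\omega)$ satisfies*
$$(C\log^2n)^{-1}I\preceq K\preceq CI .$$

*Proof.* Let $F^\perp:=F+\alpha'\eta\Delta$, so that $\hat Fx=\alpha h_1\omega t+F^\perp x$. On $\mathcal I$, Lemma 1 gives $\|F^\perp-F\|=\tilde O(n^{-\chi})$.

Given $(c,\omega)$, the vector $F^\perp x$ has mean $\omega\ell_c$, with $\ell_c:=F^\perp\Sigma_c\bar v/\pi_c$. Its covariance is
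$$F^\perp\Sigma_cF^{\perp T}-\pi_c\ell_c\ell_c^T .$$
By (3), $\|\ell_c-\ell\|\le n^{-\varepsilon}$. Hence $\|\ell_c\|=O(1)$ and $\|\ell_c\|_\infty\le n^{-\varepsilon}$, so $\|\ell_c^{\odot2}\|\le n^{-\varepsilon}$.

By (3) and Lemma 1, the $i$-th diagonal entry of $F^\perp\Sigma_cF^{\perp T}$ is
$$1+\delta_i+\alpha'(2t_is_c+t_i^2q_c)+\tilde O(n^{\nu/2-1}+n^{-\chi-1/2}).$$
Summing the squared errors over $i$ proves the bound on $\xi_c$.

The conditional correlation matrix $R$ has norm $O(1)$, and its off-diagonal entries are at most $n^{-\varepsilon}$ in absolute value. The upper bound on $K$ follows from (2).

For the lower bound, fix an even $j>2/\varepsilon$, so that $R^{\odot j}\succeq I/2$ for large $n$. The event $|\omega|\le\log^{-2}n$ has probability at least $(C\log^2n)^{-1}$. On it, all conditional means are $o(1)$ and all variances are $1+o(1)$. Thus $W_j=h_jI+o(1)$ in (2), and $h_j\ne0$ by (A.5). Keep only this term of (2). ∎

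Since $y$ is a function of $c$, every $z$ supported on $\mathcal I$ satisfies
$$2\mathcal R(z)=\mathbb E(y-z^T\mu)^2+z^TKz .\tag{4}$$
When $\mathcal I$ contains all neurons, the minimizer $z_*$ of $\mathcal R$ has $\mathcal R(z_*)\le\mathcal R(0)=1/2$. Therefore
$$\|z_*\|=\tilde O(1),\qquad\|z_*^T\mu\|_{L^2}\le2 .\tag{5}$$

**Proof of Lemma 2.** By Lemma 6,
$$\mu_i=\Lambda\big((\alpha h_1t_i+\ell_{c,i})\omega,\ V_{c,i}\big).$$
Since $\Lambda$ is Lipschitz, we may replace $\ell_c$ by $\ell$ and drop $\xi_c$. This costs $n^{-\varepsilon}(1+|\omega|)$ in Euclidean norm.

Next we remove the increment $(\ell_i\omega,\delta_i)$, which has size $\tilde O(n^{-1/2})(1+|\omega|)$. Along it, $\nabla\Lambda$ differs from $\nabla\Lambda(0,1)=(h_1,h_2/2)$ by at most $n^{-\varepsilon}(1+|\omega|)$. Hence, up to $n^{-\varepsilon}(1+|\omega|)^2$ in Euclidean norm,
$$\mu_i=\Lambda(\alpha h_1t_i\omega,\ 1+2t_is_c+t_i^2q_c)+h_1\omega\ell_i+\tfrac12h_2\delta_i .$$

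Expand the first term in $t_i$ to order $L$. The remainder has Euclidean norm at most $C\sqrt k\,n^{-\chi(L+1)}(1+|\omega|)^{L+1}$. By $\partial_V\Lambda=\frac12\partial^2\Lambda$, the formal Taylor series in a scalar $t$ is
$$e^{ts_c\partial^2}\,e^{t\alpha h_1\omega\partial+t^2q_c\partial^2/2}\Lambda(0,1)=\sum_{r,l\ge0}\frac{t^{r+l}}{r!\,l!}\,s_c^{\,r}A_l(\alpha h_1\omega,q_c)\,h_{2r+l}.$$
Collecting the terms with $r+l=j$ gives (1). All moments of $\omega$ are bounded, which gives the bound on $e$. ∎

## Appendix C: Proof of Theorem 3 and Corollary 4

We first give two lemmas that are also used in Appendix D. Choose a set of neurons and a scale as follows.

- If $\beta<1$, let $\mathcal I$ contain all neurons, and put $\tau:=\eta/k$ and $\chi:=(1-\beta)/2$.
- If $\beta=1$, fix a small $\chi>0$, and put $\mathcal I:=\{i:|a_i|\le n^{-2\chi}\}$ and $\tau:=n^{-2\chi}\eta/k$. Then $|\mathcal I|\asymp n^{1-2\chi}$ w.o.p.

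In both cases Lemma 2 applies for every sufficiently large fixed $L$.

**Lemma 7 (Prescribing the output).** *Let $\alpha'=1$. With probability tending to one, for all real $\gamma_0,\dots,\gamma_L$ there is a $z$ supported on $\mathcal I$ with*
$$\|z\|\le C\max_j\frac{|\gamma_j|}{|\mathcal I|^{1/2}\tau^j},\qquad\Big\|z^T\phi-\sum_j\gamma_jp_j\Big\|_{L^2}=\tilde O(\|z\|).$$

*Proof.* The numbers $t_i/\tau$, $i\in\mathcal I$, are i.i.d. given $\mathcal I$. They are standard Gaussian if $\beta<1$, and asymptotically uniform on $[-1,1]$ if $\beta=1$. So the Gram matrix of the vectors $|\mathcal I|^{-1/2}(t/\tau)^{\odot j}$, $0\le j\le L$, converges to a positive definite moment matrix.

Let $z$ be the solution of least norm of $z^Tt^{\odot j}=j!\gamma_j$, $0\le j\le L$. It satisfies the first bound. The second follows from Lemma 2, $\|\ell\|+\|\delta\|=\tilde O(1)$ and $K\preceq CI$. ∎

The next lemma uses the leave-one-out argument of Zhang (2003).

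**Lemma 8 (Ridge regression).** *For every $z$ that depends only on the first stage,*
$$\mathbb E[\mathcal G\mid\text{first stage}]\le\mathcal R(z)+\tfrac12\lambda k\|z\|^2+o(1).$$

*Proof.* Draw $m+1$ samples and put $\phi_j:=\phi(x_j)$. Let $z^+$ minimize
$$\sum_{j\le m+1}(y_j-z^T\phi_j)^2+m\lambda k\|z\|^2,$$
and let $z^{(j)}$ be the minimizer with sample $j$ omitted. Each $z^{(j)}$ has the law of $\hat z$. The Sherman–Morrison formula gives
$$|y_j-\phi_j^Tz^{(j)}|\le(1+U)\,|y_j-\phi_j^Tz^+|,\qquad U:=\frac{\max_j\|\phi_j\|^2}{m\lambda k}.$$
Thus $2\mathbb E\mathcal G\le\mathbb E[(1+U)^2Y]$, where $Y$ is the mean squared residual of $z^+$.

Comparing $z^+$ with $0$ gives $Y\le\max_cy_c^2$. Comparing it with $z$ gives $\mathbb EY\le2\mathcal R(z)+\lambda k\|z\|^2$.

Finally, $\|\hat F\|_F\le\|F\|_F+C\|t\|=O(\sqrt n)$. Gaussian concentration of $\|\hat Fx\|$ then yields $\|U\|_{L^2}\le C\log n/(\lambda k)$, which tends to zero by (A.6). ∎

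Suppose that we have proved $\mathcal G_*\ge R_0-o(1)$, and have found a $z$ with $\|z\|\le n^{-\varepsilon}$ and $\mathcal R(z)\le R_0+o(1)$. Then $\mathcal G_*\to R_0$. By Lemma 8 and (A.6), the nonnegative variable $\mathcal G-\mathcal G_*$ has conditional mean $o(1)$. Hence $\mathcal G\to R_0$ in probability too. It therefore suffices to prove these two facts.

### Proof of Theorem 3

**Step 1: limits of the $p_j$.** Put $\kappa:=\omega/\sqrt{\pi_c}$. This is a standard Gaussian independent of $c$, so we work in the fixed space $L^2(c,\kappa)$. Let $b:=h_1\sqrt{n/m}$. By Lemma 1,
$$A_j(h_1\omega,q_c)=b^jP_j(\kappa)+o(1)\ \text{ in }L^2,\qquad s_c=h_2n^{\nu-1}(\varsigma_c+o(1)).$$
If $h_j=0$, then $j$ is odd and $h_{j+1}\ne0$, by (A.5). So (1) gives $\hat p_j:=p_j/N_j\to\psi_j$ in $L^2$, where
$$(N_j,\psi_j):=\begin{cases}\big(h_jb^j,\ P_j(\kappa)\big),&h_j\ne0,\\[2pt] \big(j\,h_{j+1}h_2b^{j-1}n^{\nu-1},\ \varsigma P_{j-1}(\kappa)\big),&h_j=0.\end{cases}$$
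The polynomial $P_j$ is monic of degree $j$, and $\varsigma$ is nonconstant and independent of $\kappa$. Hence $\psi_0,\dots,\psi_L$ are linearly independent. We take $L$ larger than every element of $\mathcal J$.

**Step 2: lower bound.** Apply Lemma 2 to $z_*$. By (5), the terms in $\ell$ and $\delta$ contribute multiples of $\omega$ and $1$ with coefficients $\tilde O(1)$. We have
$$1=p_0/h_0,\qquad\omega=h_1^{-2}p_1+O(n^{\nu-1}).$$
So these terms can be absorbed into $p_0$ and $p_1$ with error $o(1)$. This gives
$$z_*^T\mu=\sum_{j\le L}\gamma_j\hat p_j+o(1)\ \text{ in }L^2,\qquad|\gamma_j|=\tilde O\big(|N_j|\sqrt k\,\tau^j\big)\ \text{ for }j\ge2 .$$

The left side is bounded in $L^2$ by (5), and the Gram matrix of the $\hat p_j$ has a nonsingular limit. Hence all $\gamma_j$ are bounded, and we may replace each $\hat p_j$ by $\psi_j$. If $h_j=0$ and $j\notin\mathcal J$, then
$$|\gamma_j|=\tilde O\big(n^{\nu-1/2-j(1-\beta)}\big)\to0 .$$
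Therefore $z_*^T\mu$ is within $o(1)$ of the space
$$\mathcal V:=L^2(\kappa)\oplus\tilde\varsigma\,\operatorname{span}\{P_{j-1}:j\in\mathcal J\},$$
where $\tilde\varsigma$ is $\varsigma$ standardized to mean zero and variance one.

The two summands are orthogonal, and $y$ is orthogonal to the first. Let $Q$ be the projection of $1$ onto $\operatorname{span}\{P_{j-1}:j\in\mathcal J\}$. The projection of $y$ onto $\mathcal V$ is then $\varrho\tilde\varsigma Q(\kappa)$, and
$$\operatorname{dist}(y,\mathcal V)^2=1-\varrho^2\,\mathbb EQ^2=1-\varrho^2+\varrho^2\mathcal E(\mathcal J).$$
By (4), $2\mathcal G_*$ is at least this quantity minus $o(1)$.

**Step 3: upper bound.** If $\mathcal J=\emptyset$, take $z=0$. Otherwise, note that for $j\in\mathcal J$ the function $\tilde\varsigma P_{j-1}$ is a combination of $\psi_j$ and $\psi_{j-1}$, because $h_{j-1}\ne0$. So for any fixed $Q$ in the span,
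$$\varrho\tilde\varsigma Q=\sum_j\gamma_j\psi_j,$$
with fixed coefficients supported on $\mathcal J\cup(\mathcal J-1)$. Lemma 7, applied to the numbers $\gamma_j/N_j$, gives a $z$ with
$$\|z\|\le C\max_{j\in\mathcal J}\frac{n^{1-\nu}}{|\mathcal I|^{1/2}\tau^j}.\tag{6}$$
The right side has order $\max_{j\in\mathcal J}n^{1/2-\nu+j(1-\beta)}\le n^{-\varepsilon}$. Hence $z^T\phi-\varrho\tilde\varsigma Q(\kappa)\to0$ in $L^2$. Taking $Q$ as in Step 2 matches the lower bound. ∎

### Proof of Corollary 4

(i) Here $h_1\neq0$ and $h_j=0$ for all odd $j\ge3$, so $\mathcal J=\{3,5,\dots,2J+1\}$. On the even polynomials of degree at most $2J$, let $\mathcal L$ be the functional that extracts the coefficient of $P_0=1$ in the basis $P_0,P_2,\dots,P_{2J}$. Then $\mathcal E(\mathcal J)$ is the squared distance from $1$ to $\ker\mathcal L$, which equals $\|\mathcal L\|^{-2}$.

The generating functions of the two polynomial families satisfy
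$$\sum_jH_j(\kappa)\frac{s^j}{j!}=e^{s\kappa-s^2/2}=e^{-\vartheta s^2/2}\sum_jP_j(\kappa)\frac{s^j}{j!}.$$
Hence $\mathcal L(H_{2i})=(2i)!\,(-\vartheta/2)^i/i!$. The polynomials $H_{2i}/\sqrt{(2i)!}$ are orthonormal, so
$$\|\mathcal L\|^2=\sum_{i=0}^J\binom{2i}i\Big(\frac\vartheta2\Big)^{2i}.$$
For ReLU, $h_1=1/2$ and $\mathbb E\sigma'(Z)^2=1/2$, so $\vartheta=2$.

(ii) Fix $J\geq1$, and repeat Steps 1 and 3 with $\mathcal J=\{3,\dots,2J+1\}$ and the set $\mathcal I$ chosen for $\beta=1$. The bound (6) becomes
$$\|z\|\le Cn^{1/2-\nu+(4J+3)\chi},$$
which is at most $n^{-\varepsilon}$ for small $\chi$. By Lemma 8, the conditional mean of $\mathcal G$ is at most $\frac12\|\mathcal L\|^{-2}+o(1)$. Since $\vartheta>1$, we have $\|\mathcal L\|\to\infty$ as $J\to\infty$. Markov's inequality and $0\le\mathcal G_*\le\mathcal G$ finish the proof. ∎

## Appendix D: Proof of Theorem 5

**The limits equal to $1/2$.** In both cases Lemma 6 applies to all neurons. Since $s_c$ and $q_c-q_1$ are $O(n^{\nu-1})$, it gives
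$$\|\ell_c-\ell_1\|+\|V_c-V_1\|\le n^{-\varepsilon}+\alpha'\,\tilde O\big(n^{1/2}\,n^{\beta-1}\,n^{\nu-1}\big).$$
The right side is at most $n^{-\varepsilon}$ if $\alpha'=0$ or $\beta<3/2-\nu$. As $\Lambda$ is Lipschitz,
$$\|\mu(c,\omega)-\mu(1,\omega)\|\le n^{-\varepsilon}(1+|\omega|).$$
By (5), $z_*^T\mu$ is therefore within $o(1)$ in $L^2$ of a function of $\omega$ alone.

The laws $\mathcal N(0,\pi_c)$ of $\omega$ in the different classes merge in total variation, and $\mathbb Ey=0$. So $\mathbb E[y\mid\omega]\to0$ in $L^2$, and every function of $\omega$ has squared distance at least $1-o(1)$ from $y$. By (4), $\mathcal G_*\ge\frac12-o(1)$. The choice $z=0$ gives the matching upper bound.

**The limit equal to $0$.** For the bulk step, (1) gives
$$p_0=h_0,\qquad p_1=h_2s_c=h_2^2n^{\nu-1}(\varsigma+o(1)).$$
Since $\varrho=1$, the label is an affine function of $\varsigma$. Hence $y=\gamma_0p_0+\gamma_1p_1+o(1)$, with $\gamma_0=O(1)$ and $\gamma_1=O(n^{1-\nu})$.

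Apply Lemma 7 with these two coefficients and all others zero. It gives a $z$ with
$$\|z\|\le Cn^{3/2-\nu-\beta}\ \text{ if }\beta<1,\qquad\|z\|\le Cn^{1/2-\nu+3\chi}\ \text{ if }\beta=1 .$$
When $\beta>3/2-\nu$, and $\chi$ is small in the second case, this is at most $n^{-\varepsilon}$. Thus $\mathcal R(z)\to0$, and Lemma 8 completes the proof. ∎
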